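# Two-Sided Chernoff Bounds up to Zero Temperature for Gibbs Measures with Summable Variations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the finite sample law of the $\mathbb R^d$-valued sums $S_n=\sum_{k=1}^n f(X_k,X_{k+1},\dots)$, up to a constant factor and a bounded displacement. The process $(X_k)$ follows a Gibbs measure on a mixing subshift of finite type. Its potential and $f$ have summable variations, and the attainable means of $f$ do not lie in a hyperplane. We show that $S_n$ is comparable, from above and from below, to the density $n^{-d/2}e^{-n\Lambda^*(s/n)}$, where $\Lambda^*$ is the large deviations rate. One constant, depending on the process and on $f$, serves for every $n$ and every event. This includes events at the boundary of the attainable means, where the tilting parameter diverges. No nonsummable bound on the variations of $f$ gives the same conclusion. Under the same assumptions we obtain a Hoeffding type bound and two-sided bounds on the curvature of the pressure. The proofs use no spectral gap, and in this class there need not be one.

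## 1 Introduction

Let $S$ be a finite set, and let $T$ be a zero-one matrix on $S$ with a strictly positive power. Let $\Omega$ be the set of sequences $x=(x_k)_{k\ge1}$ with $T(x_k,x_{k+1})=1$ for all $k$, and let $X=(X_k)$ be the coordinate process. For a function $\psi$ on $\Omega$ put
$$\operatorname{var}_k\psi:=\sup\{|\psi(x)-\psi(y)|: x_i=y_i\text{ for }i\le k\},\qquad \psi^{(n)}(x):=\sum_{k=1}^n\psi(x_k,x_{k+1},\dots).$$
We say that $\psi$ has *summable variations* if $\sum_{k\ge1}\operatorname{var}_k\psi<\infty$.

Given a probability measure $\mathbb P$ on $\Omega$ and $f:\Omega\to\mathbb R^d$, we study $S_n:=f^{(n)}(X)$ through
$$\Lambda(\theta):=\lim_{n\to\infty}\frac1n\log\mathbb E\,e^{\theta\cdot S_n},\qquad \Lambda^*(\mu):=\sup_{\theta}\{\theta\cdot\mu-\Lambda(\theta)\}.$$
We ask how much of the law of $S_n$, at a fixed $n$, is determined by $\Lambda^*$. This setting covers empirical averages of Markov chains, energies of long range spin chains, and ergodic sums of expanding Markov maps.

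### 1.1 Chernoff Bound

The large deviations principle identifies probabilities up to a factor $e^{o(n)}$, see Kifer (1990). The polynomial correction was found by Bahadur and Ranga Rao (1960) for IID sums. It was obtained for Markov chains by Miller (1961) and Kontoyiannis and Meyn (2003), and for Hölder Gibbs measures by Lalley (1986). Dolgopyat and Sarig (2023) treat inhomogeneous chains. These results keep the tilting parameter $\theta$ bounded. So do the finite sample bounds of Talagrand (1995) and Fan, Grama and Liu (2012) for independent sums.

Fewer results cover all thresholds. Zubkov and Serov (2013) bracket every binomial tail between two Gaussian tails whose thresholds are one unit apart. For finite state Markov chains, Moulos and Anantharam (2019) prove the upper bound $Ke^{-n\Lambda^*(\mu)}$ with $K$ independent of $\mu$. They impose positivity conditions under which the Perron-Frobenius eigenvector of the tilted matrix has a positive limit as $\theta\to\infty$.

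That method meets two obstacles when the memory is infinite. First, the tilted measures need not converge as $\theta\to\infty$, even for Hölder functions (Chazottes and Hochman, 2010). Second, under summable variations correlations may decay only polynomially, so there may be no spectral gap to perturb even at a fixed $\theta$. We obtain matching upper and lower bounds under the following assumptions.

**A1.** There are a real function $\varphi$ with summable variations and a constant $K_0$ such that, for all $x\in\Omega$ and $n\ge1$,
$$K_0^{-1}\le \mathbb P(X_1=x_1,\dots,X_n=x_n)\,e^{-\varphi^{(n)}(x)}\le K_0 .$$

**A2.** The function $f$ has summable variations.

**A3.** The limits of $f^{(n)}(x)/n$, over those $x$ for which the limit exists, are not contained in an affine hyperplane.

Assumption A1 says that $\mathbb P$ is a Gibbs measure in the classical uniqueness class of Ruelle (1978). Stationarity is not required.

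Assumption A3 only removes redundant coordinates. Indeed, if all the limits satisfy $\theta\cdot\mu=c$, then closing words into periodic orbits shows that $\theta\cdot S_n-cn$ is uniformly bounded.

Write $B^{+C}$ for the closed $C$-neighborhood of $B\subset\mathbb R^d$, and let
$$\gamma_n(B):=n^{-d/2}\int_B e^{-n\Lambda^*(s/n)}\,ds .$$

**Theorem 1.** *Under A1–A3 there is a constant $C=C(T,\varphi,K_0,f)$ such that, for all $n\ge1$ and all $s\in\mathbb R^d$,*
$$\mathbb P(|S_n-s|\le 1)\le C\,n^{-d/2}\max_{|s'-s|\le C}e^{-n\Lambda^*(s'/n)},\tag{1}$$
$$\mathbb P(|S_n-s|\le C)\ge C^{-1}n^{-d/2}\,e^{-n\Lambda^*(s/n)}.\tag{2}$$
*Moreover, for every Borel set $B\subset\mathbb R^d$,*
$$\mathbb P(S_n\in B)\le C\,\gamma_n(B^{+C}),\qquad \gamma_n(B)\le C\,\mathbb P(S_n\in B^{+C}).\tag{3}$$

Thus (3) is a finite sample form of the large deviations principle. On the scale of $S_n/n$, closures and interiors are replaced by a margin $C/n$, and the factor $e^{o(n)}$ by a constant.

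The function $\Lambda$ is differentiable by Theorem 3 below, and we put $\mu_0:=\nabla\Lambda(0)$.

**Corollary 1.** *Assume A1–A3 and $d=1$. There is a constant $C$ such that, for all $n\ge1$ and $\mu\ge\mu_0$,*
$$C^{-1}\,\mathbb P(S_n\ge n\mu+C)\le\frac{e^{-n\Lambda^*(\mu)}}{1+\sqrt{n\Lambda^*(\mu)}}\le C\,\mathbb P(S_n\ge n\mu-C).$$

Summability is the exact condition on the modulus of continuity of $f$.

**Theorem 2.** *Let $a_k$ decrease to $0$ with $\sum_k a_k=\infty$. For fair coin tossing there is a real function $f$ that satisfies A3 and $\operatorname{var}_kf\le a_k$ for all $k$, and for which (1) fails for every $C$.*

*Remark 1.* To our knowledge, the uniformity in $s$ in Theorem 1 is new even for Hölder $\varphi$ and $f$ with $d=1$. For general summable variations we know of no earlier proof of the order $n^{-d/2}$, even when $s/n$ is fixed.

*Remark 2.* An irreducible aperiodic Markov chain with a positive initial distribution satisfies A1, with $\varphi(x)=\log P(x_1,x_2)$. An arbitrary initial distribution is handled by discarding $m$ steps, where $P^m>0$. Theorem 1 therefore applies to all these chains, for instance to their transition counts once redundant coordinates are removed.

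*Remark 3.* The displacement cannot be dropped. In Example 2 of Moulos and Anantharam (2019), $\Lambda^*(\mu)=\infty$ for $\mu>0$, although $S_n=1$ is possible. Their bound has no displacement, and Theorem 1 does not replace it under their positivity conditions. Our constants are not explicit.

*Remark 4.* Here are two examples with infinite memory, both under the uniform measure on two symbols.

- Take spins $x_k=\pm1$ and $f(x)=(x_1,\sum_{r\ge1} J_rx_1x_{1+r})$, where $J_r\ge0$ and $0<\sum_r rJ_r<\infty$. Theorem 1 counts the configurations of this long range Ising chain by magnetization and energy, all the way to the ground states.
- Take $f(x)=e^{2\pi it}$, where $t$ has binary digits $x$. Theorem 1 describes the planar law of $\sum_{k<n}e^{2\pi i2^kt}$ over the whole set of attainable means, whose boundary was studied by Bousch (2000).

### 1.2 Hoeffding Bound

Moulos and Anantharam (2019) derive a Hoeffding type bound by controlling the variances of the tilted chains. With infinite memory, Gaussian concentration for general separately Lipschitz functionals is known under conditions on the one-step transition kernel (Chazottes, Gallo and Takahashi, 2023). It is also known under quantitative continuity rates for the potential (Chazottes, Moles and Ugalde, 2020). For Hölder functions, Kucherenko and Quas (2023) show that the pressure approaches its asymptotes no faster than exponentially, and they prove a coarse form of uniform convexity. For sums, we bound the tilted variances from both sides using summability alone.

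**Theorem 3.** *Under A1–A3 the function $\Lambda$ is differentiable, with a locally Lipschitz gradient. There is a constant $C$ such that, for almost every $\theta$,*
$$e^{-C(1+|\theta|)}I\preceq\nabla^2\Lambda(\theta)\preceq e^{C(1+|\theta|)}I,$$
*and, for all $n\ge1$ and $t\ge0$,*
$$\mathbb P(|S_n-n\mu_0|\ge t)\le Ce^{-t^2/(Cn)}.$$

### 1.3 Organization of Paper

A displacement by $C$ absorbs a factor $e^{C|\theta|}$. It is therefore enough to estimate the tilted measures with losses of that size, provided that the windows do not grow with $\theta$.

Section 2 constructs the tilted measures and states these estimates as Proposition 1. Section 3 proves the variance estimate, and Section 4 the two local estimates. Section 5 contains the proofs of Theorem 1, Corollary 1 and Theorem 2. Section 6 completes the proof of Theorem 3.

Throughout, $C$ and $c$ are positive constants that depend only on $T,\varphi,K_0,f$ and may change from line to line.

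## 2 Exponential Family of Finite Volume Measures

### 2.1 Construction

An *interaction* on a finite alphabet $A$ is a sequence $g=(g_k)_{k\ge0}$, where $g_k$ is a scalar or vector function on $A^{2^k}$, such that
$$\|g\|:=\sum_k2^k\max|g_k|<\infty .$$
For a word $w$, let $H_g(w)$ be the sum of $g_k(w_I)$ over all $k$ and all intervals $I\subset[1,|w|]$ of length $2^k$. Then
$$|H_g(uv)-H_g(u)-H_g(v)|\le\|g\|.\tag{4}$$
A real interaction $U$ defines probability measures $Q_n^U(w)\propto e^{H_U(w)}$ on $A^n$. The next two lemmas are routine, and are proved in Appendix A.

**Lemma 1.** *Under A1–A3 there are an alphabet $A$, an integer $m$, a real interaction $h$ and an $\mathbb R^d$-valued interaction $g$ with the following properties. Put $F:=H_g$ and $n':=\lceil n/m\rceil$.*

*(a) For all $n$ and all Borel $B$, we have $\mathbb P(S_n\in B)\le CQ^h_{n'}(F\in B^{+C})$ and $Q^h_{n'}(F\in B)\le C\,\mathbb P(S_n\in B^{+C})$.*

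*(b) There are $y^0,\dots,y^d\in A^{\mathbb N}$ such that the vectors $F(y^j_1\cdots y^j_\ell)/\ell$ converge to affinely independent limits as $\ell\to\infty$.*

The exponential family generated by $Q^h_n$ and $F$ is $Q_n^{h+\theta\cdot g}$. Let $K_n(\theta)$ be the logarithm of the expectation of $e^{\theta\cdot F}$ under $Q_n^h$. Its gradient and Hessian are the mean and covariance of $F$ under $Q_n^{h+\theta\cdot g}$.

**Lemma 2.** *The limit $\Lambda(\theta)$ exists. Both $K_{n'}(\theta)$ and $\log\mathbb E\,e^{\theta\cdot S_n}$ differ from $n\Lambda(\theta)$ by at most $C(1+|\theta|)$.*

Let $u_j$ consist of the first $\ell$ letters of $y^j$. For large $\ell$, the matrix with columns $F(u_j)-F(u_0)$ has an inverse of norm $O(1/\ell)$. A fixed invertible linear map applied to $f$ and $g$ changes only the constants in our statements. We therefore fix a large $\ell$ and assume from now on that
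$$\|g\|\le\frac1{8d},\qquad F(u_j)-F(u_0)=e_j\quad(1\le j\le d),\tag{5}$$
where $e_1,\dots,e_d$ is the standard basis.

**Proposition 1.** *Let $\beta\ge1$, and let $U$ be a nonnegative interaction with $\|U\|\le\beta$. Put $Q=Q_n^U$, with expectation $E$. There is a constant $C$, independent of $n$, $U$ and $\beta$, such that*

*(a) $E|F-EF|^2\le e^{C\beta}n$;*

*(b) $Q(|F-s|\le1)\le e^{C\beta}n^{-d/2}$ for all $s$;*

*(c) $Q(|F-EF|\le C)\ge e^{-C\beta}n^{-d/2}$.*

Adding a constant to each $U_k$ does not change $Q_n^U$. Hence the proposition applies to $h+\theta\cdot g$ with $\beta=C(1+|\theta|)$.

In its proof, $L$ denotes a quantity of the form $e^{C\beta}$ that may change from line to line. We will often split $[1,n]$ at $b$ places. If $Q^\circ$ is the product of the measures $Q^U$ on the resulting pieces, then (4) gives
$$e^{-b\beta}Q^\circ\le Q\le e^{b\beta}Q^\circ.\tag{6}$$

### 2.2 Cuts

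We use a random cluster representation in the manner of Edwards and Sokal (1988). See Berbee (1987) for regeneration in chains with infinite memory.

Let $Y\sim Q$. Given $Y$, declare each interval $I\subset[1,n]$ of length $2^k$ *open* with probability $1-e^{-U_k(Y_I)}$, independently. If $\omega$ is the set of open intervals, then the law of $(Y,\omega)$ is proportional to
$$\prod_{k}\ \prod_{I\in\omega,\ |I|=2^k}\bigl(e^{U_k(y_I)}-1\bigr).\tag{7}$$

An interval *crosses the gap* $t$ if it contains both $t$ and $t+1$. A gap is a *cut* if no open interval crosses it. In particular $0$ and $n$ are cuts. The weight (7) factorizes at every cut.

We may couple the open intervals with a larger set of *marked* intervals. An interval of length $2^k$ is marked with probability $1-e^{-\max U_k}$, independently of the other intervals and of $Y$. For convenience we also mark the remaining intervals of $\mathbb Z$ in the same way.

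Consider two independent copies of the marking. An interval of length $2^k$ is marked in at least one of them with probability $1-\exp(-\varepsilon_k2^{-k})$, where
$$\varepsilon_k:=2^{k+1}\max U_k,\qquad \sum_k\varepsilon_k\le2\beta .$$
Let $p_j$ be the probability that each of $2^j$ given consecutive gaps is crossed by such an interval of length at most $2^{j+1}$.

**Lemma 3.** $\sum_{j\ge0}p_j\le C\beta$.

*Proof.* We use the second moment method for random coverings, as in Kahane (1985). Let $N$ be the number of the given gaps that are not crossed, and put $\Sigma_{j,l}:=\sum_{k=j-l}^{j+1}\varepsilon_k$ for $0\le l\le j$.

For two of the gaps $t,t'$, let $l\le j$ be largest with $|t-t'|<2^{j-l}$. An interval that crosses both has length at least $2^{j-l}$. So the probability that neither is crossed is at most $e^{\Sigma_{j,l}}$ times the product of the two individual probabilities. The fraction of ordered pairs with a given $l$ is at most $2^{1-l}$. By Chebyshev's inequality,
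$$p_j\le\frac{\operatorname{Var}N}{(EN)^2}\le2\sum_{l=0}^j2^{-l}\bigl(e^{\Sigma_{j,l}}-1\bigr).$$

Call $j$ heavy if $\Sigma_{j,l}>(l+2)/2$ for some $l$. If $j$ is not heavy, then $e^{\Sigma_{j,l}}-1\le e^{1+l/2}\Sigma_{j,l}$. Since $\sum_j\Sigma_{j,l}\le2\beta(l+2)$ and $\sqrt e<2$, these indices contribute at most $C\beta$.

Each heavy index lies in an integer interval on which the average of $\varepsilon$ exceeds $1/2$. A finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence there are at most $8\beta$ heavy indices, and each contributes at most $1$. ∎

## 3 The Variance of the Tilted Measures

Let $Q^{(k)}$ be the measure on $A^n$ obtained by keeping only $U_0,\dots,U_k$. Write $\operatorname{Var}Z=E|Z-EZ|^2$, and define
$$v_k(r):=\max_{1\le|J|\le r}\frac{1+\operatorname{Var}_{Q^{(k)}}F(Y_J)}{|J|},\qquad v_k:=v_k(n),$$
where $J$ ranges over subintervals of $[1,n]$. These numbers are finite and at least $1$. Splitting an interval into at most $2^i$ parts, and using (4) and the triangle inequality, gives
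$$v_k(2^ir)\le3\cdot2^i\,v_k(r).\tag{8}$$

Define $p_j^{(k)}\le p_j$ in the same way as $p_j$, but ignoring intervals longer than $2^k$. For $j>k$, a run of $2^j$ gaps contains $2^{j-k-1}$ runs of $2^k$ gaps, separated from each other by $2^k$ gaps. These runs are covered independently. Therefore
$$\sum_{j>k}p_j^{(k)}\le\sum_{i\ge0}p_k^{2^i}\le2p_k\qquad\text{if }p_k\le\tfrac12 .\tag{9}$$

The next two lemmas exchange parts of two independent configurations, a device from disagreement percolation (van den Berg, 1993). The first controls short intervals when longer interactions are added.

**Lemma 4.** *If $p_k^{(k)}\le1/4$ and $k'>k$, then $v_{k'}(2^k)\le2\exp\bigl(2\sum_{k<i\le k'}\varepsilon_i\bigr)\,v_k$.*

*Proof.* Let $J=[a,b]$ have length at most $2^k$, and put $J^+=[a-2^k,b+2^k]$. Obtain $Q'$ from $Q^{(k')}$ by deleting the terms of all intervals that are longer than $2^k$ and meet $J^+$. At most $4\cdot2^i$ intervals of length $2^i$ are deleted, so
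$$Q^{(k')}\le\exp\Bigl(2\sum_{k<i\le k'}\varepsilon_i\Bigr)Q'.$$

Take independent configurations $(Y,\omega)$ for $Q^{(k)}$ and $(Y',\omega')$ for $Q'$. Let $\mathcal E$ be the event that they have a common cut in $[a-2^k,a-1]$ and a common cut in $[b,b+2^k-1]$. By the marking, $\mathcal E$ has conditional probability at least $1-2p_k^{(k)}\ge1/2$ given $(Y,Y')$.

On $\mathcal E$, take the common cuts nearest to $J$ on its two sides, and exchange the letters and open intervals between them. The two models have the same interactions there. By (7), this is a measure preserving involution of $\mathcal E$. For every function $\psi\ge0$ we get
$$E\psi(Y'_J)\le2E[\psi(Y'_J)1_{\mathcal E}]=2E[\psi(Y_J)1_{\mathcal E}]\le2E\psi(Y_J).$$
Now take $\psi(w)=1+|F(w)-EF(Y_J)|^2$. ∎

The second lemma passes from short intervals to all intervals.

**Lemma 5.** *If $\sum_{j\ge i}p_j^{(k)}\le1/224$, then $v_k\le30\,v_k(2^{i+3})$.*

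*Proof.* Take two independent configurations for $Q^{(k)}$, and put $\Delta_W:=F(Y_W)-F(Y'_W)$. Their common cuts divide $[1,n]$ into *clusters*. For an interval $W\subset[1,n]$ let
$$V_W:=\sum_{\Gamma}\bigl(1+|\Delta_{\Gamma\cap W}|^2\bigr),$$
where the sum is over the clusters $\Gamma$ that meet $W$.

Exchanging the two configurations on a cluster preserves their joint weight and the set of clusters. Let $\mathcal G$ be the $\sigma$-field of events invariant under these exchanges. Given $\mathcal G$, the vector $\Delta_W$ is an odd function of independent uniform signs, one for each cluster.

By (4) and (5), the half-difference of $\Delta_W$ in the sign of $\Gamma$ is within distance $1$ of a fixed vector of length $|\Delta_{\Gamma\cap W}|$. The Poincaré inequality and Bessel's inequality on the discrete cube give, respectively,
$$E\bigl[|\Delta_W|^2\mid\mathcal G\bigr]\le2V_W,\qquad V_W\le2E\bigl[|\Delta_W|^2\mid\mathcal G\bigr]+3|W|.\tag{10}$$
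Note also that $E|\Delta_W|^2=2\operatorname{Var}F(Y_W)$.

Say that a cluster has type $j$ if its length lies in $[2^{j+1},2^{j+2})$. The *level $j$ windows* are the intervals $(z2^{j+2},(z+2)2^{j+2}]$ with $z\in\mathbb Z$. They cover each site twice, and every cluster shorter than $2^{j+2}$ lies in one of them.

The internal gaps of a type $j$ cluster include a run of $2^j$ gaps that starts at a multiple of $2^j$. All of them are crossed by open intervals of length at most $2^{j+1}$. Let $\mathcal E_W\in\mathcal G$ be the event that a given level $j$ window $W$ contains a type $j$ cluster. By the marking, its conditional probability given $(Y,Y')$ is at most $8p_j^{(k)}$.

Fix an interval $J$. The second inequality in (10) yields
$$E[V_{W\cap J}1_{\mathcal E_W}]\le8p_j^{(k)}\cdot7v_k\,|W\cap J|.$$
For a level $i$ window it also yields $EV_{W\cap J}\le7v_k(2^{i+3})|W\cap J|$. Use the first bound for the clusters of each type $j\ge i$, and the second for all shorter clusters. With the first inequality in (10), this gives
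$$\operatorname{Var}F(Y_J)\le EV_J\le\Bigl(14\,v_k(2^{i+3})+112\,v_k\sum_{j\ge i}p_j^{(k)}\Bigr)|J|.$$
Hence $v_k\le15\,v_k(2^{i+3})+v_k/2$. ∎

*Proof of Proposition 1(a).* Put $\alpha=1/1000$ and $k_0=0$. Given $k_t$, let $i_t$ be the least index $i>k_t$ with $p_i\le\alpha$. If $\sum_{j\ge i_t}p_j\le\alpha$, choose $k_{t+1}\ge i_t$ with $2^{k_{t+1}}\ge n$, and stop. Otherwise let $k_{t+1}$ be the largest $k$ with $\sum_{j=i_t}^kp_j\le\alpha$.

In every round but the last, the sum of $p_j$ over $[i_t,k_{t+1}+1]$ exceeds $\alpha$. These ranges cover no index more than twice. Also, $p_j>\alpha$ whenever $k_t<j<i_t$. By Lemma 3 there are at most $C\beta$ rounds, and $\sum_t(i_t-k_t)\le C\beta$.

By (9) we have $\sum_{j\ge i_t}p_j^{(k_{t+1})}\le3\alpha<1/224$, so Lemma 5 applies. Lemma 4 applies at $k_t$, because $p^{(0)}_0=0$ and $p_{k_t}\le\alpha$ for $t\ge1$. Combining the two lemmas through (8),
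$$v_{k_{t+1}}\le1440\cdot2^{i_t-k_t}\exp\Bigl(2\sum_{k_t<j\le k_{t+1}}\varepsilon_j\Bigr)v_{k_t}.$$

The measure $Q^{(0)}$ is a product, and changing one letter changes $F$ by at most $C$. So $v_0\le C$ by the Efron-Stein inequality. The last measure in the sequence is $Q$, and multiplying the displayed inequalities proves (a). ∎

We will need one consequence. Tilting $Q_r^U$ by $\lambda\cdot F$ with $|\lambda|\le1$ gives a measure of the same kind, with $2\beta$ in place of $\beta$. By (a), the centered log-moment-generating function of $F$ under $Q_r^U$ is at most $Lr|\lambda|^2$ for $|\lambda|\le1$. Taking $\lambda=\pm e_j/\sqrt{Lr}$ bounds the fourth central moment. If $m_r$ is the mean of $F$ under $Q_r^U$, then (6) gives, for $Y\sim Q$ and every interval $J$,
$$E|F(Y_J)-m_{|J|}|^4\le L|J|^2.\tag{11}$$

## 4 The Local Behavior of the Tilted Measures

### 4.1 The Upper Bound

We now find conditionally independent bits inside $Y$. The function $F$ is not additive in these bits, so we order them at random, as in Lubell's (1966) proof of Sperner's theorem. Aizenman, Germinet, Klein and Warzel (2009) use Sperner's theorem in a related way for monotone functions of independent variables.

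Assume $r:=\lfloor n/(d\ell)\rfloor\ge1$. Divide $[1,n]$ into $d$ consecutive boxes of length at least $r\ell$. Let $\hat Q$ be the product of the measures $Q^U$ on the boxes. By (6), $Q$ and $\hat Q$ are within a factor $L$ of each other. We construct open and marked intervals independently for each box, and mark only intervals that do not start to the left of the box.

Each box begins with $r$ consecutive *slots* of length $\ell$. Given all the other letters, a slot carries any prescribed word with probability at least
$$\kappa:=|A|^{-\ell}e^{-\ell\beta}.$$

Call a slot *isolated* if no marked interval crosses either of its two end gaps. This event is independent of $Y$ and has probability at least $e^{-2\beta}$. Call a slot in box $j$ *active* if both its end gaps are cuts and it carries $u_0$ or $u_j$. An isolated slot that carries $u_0$ is active. Let $N_j$ be the number of active slots in box $j$. These numbers are independent.

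**Lemma 6.** $E(1+N_j)^{-1/2}\le L/\sqrt n$.

*Proof.* Continue the slots and the marking indefinitely to the right. Once a slot is isolated, the status of later slots depends only on intervals that start after it. So the isolated slots form a renewal process. Each slot is isolated with probability at least $e^{-2\beta}$. By the elementary renewal theorem, the mean spacing is at most $e^{2\beta}$.

The marking is independent of $Y$. Hence $N_j$ stochastically dominates the number of renewals among the first $r$ slots that survive an independent thinning with retention probability $\kappa$. Markov's inequality for the time of the $i$th surviving renewal gives, for integers $i\ge1$,
$$\Pr(1+N_j\le i)\le\frac{ie^{2\beta}}{\kappa r}\le\frac{Li}{n}.$$
Therefore $E(1+N_j)^{-1/2}\le\int_0^\infty\min\{1,L/(nt^2)\}\,dt=2\sqrt{L/n}$. ∎

Condition on the set of active slots and on the configuration outside them. By (7), the words in the active slots are independent. In box $j$ each of them equals $u_j$ with the same probability $q_j\in[\kappa,1-\kappa]$.

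Condition also on independent uniform orderings of the active slots in each box. For an integer vector $k$ with $0\le k_j\le N_j$, form the word in which the first $k_j$ active slots of box $j$ carry $u_j$ and the others carry $u_0$. Let $\Psi(k)$ be the value of $F$ on this word. Then $F(Y)$ can be realized as $\Psi(\xi)$, where the $\xi_j$ are conditionally independent binomial variables with parameters $(N_j,q_j)$.

By (4) and (5), replacing $u_0$ by $u_j$ anywhere in a word changes $F$ by $e_j$, up to an error of at most $1/(2d)$. Thus
$$|\Psi(k')-\Psi(k)-(k'-k)|\le\tfrac12|k'-k|.\tag{12}$$

*Proof of Proposition 1(b).* The case $n<d\ell$ is trivial. Otherwise, by (12), the set $\{k:|\Psi(k)-s|\le1\}$ has diameter at most $4$, so it has at most $C$ points. Each point has conditional probability at most $L\prod_j(1+N_j)^{-1/2}$. Take expectations, and use Lemma 6 and $Q\le L\hat Q$. ∎

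### 4.2 The Lower Bound

We first get near the mean by splicing a bounded number of typical words. The tool is the following theorem of Stromquist and Woodall (1985): given $b$ nonatomic probability measures on an interval and $\lambda\in[0,1]$, some union of at most $b$ subintervals has measure $\lambda$ under each of them.

**Lemma 7.** *There is a constant $C_1\ge1$ such that, for all $\delta\in(0,1]$,*
$$Q\bigl(|F-EF|\le C_1(1+\delta\sqrt n)\bigr)\ge\delta^{C_1}e^{-C_1\beta}.$$

*Proof.* Fix $L$ large enough for Proposition 1(a) and (11). Put
$$M=\lceil4L\delta^{-2}\rceil+d,\qquad G=\min\{n,\lceil16LM\delta^{-4}\rceil\}.$$
Choose points $0=t_0<\dots<t_G=n$ that divide $[1,n]$ into cells of length at most $2n/G$. Call a word $y$ *regular* if $|F(y_J)-m_{|J|}|\le C+\delta\sqrt n$ for every cell $J$. If $G=n$, every word is regular for a suitable $C$. Otherwise (11) shows that a word is irregular with probability at most $4L/(G\delta^4)\le1/(4M)$.

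Take independent words $Y^1,\dots,Y^M$ with law $Q$. With probability at least $1/2$, they are all regular and the average of the $F(Y^i)$ is within $\delta\sqrt n$ of $EF$. By Carathéodory's theorem and symmetry, the following event then has probability at least $M^{-d-1}/2$: the words $Y^1,\dots,Y^{d+1}$ are regular, and some convex combination $\sum_{i\le d+1}\lambda_iF(Y^i)$ is within $\delta\sqrt n$ of $EF$.

Work on this event. Let $\zeta_i:[0,G]\to\mathbb R^d$ interpolate linearly the values $\zeta_i(a)=F(Y^i_{[1,t_a]})$ at the integers $a$. Consider the measures whose densities are the positive and negative parts of the coordinates of the derivatives $\zeta_i'$. There are at most $2d(d+1)$ nonzero ones, and we normalize them.

Apply the Stromquist-Woodall theorem $d$ times, each time to the part not yet used, glued into one interval. We obtain a partition of $[0,G]$ into sets $D_1,\dots,D_{d+1}$, made of at most $C$ intervals in total, such that
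$$\sum_i\int_{D_i}\zeta_i'=\sum_i\lambda_iF(Y^i).$$

Round all endpoints down to integers. Regularity and (4) give $|\zeta_i'-\zeta_{i'}'|\le C(1+\delta\sqrt n)$, so the left side changes by at most $C(1+\delta\sqrt n)$. Form a word by copying $Y^i$ on the cells assigned to $i$. By (4), its value of $F$ is within $C(1+\delta\sqrt n)$ of $EF$.

There are at most $(CG)^C$ possible splicing patterns. Fix one, and let $Q^\circ$ be the product measure over its pieces. Splicing independent samples of $Q^\circ$ according to this pattern gives a sample of $Q^\circ$. By (6), splicing independent samples of $Q$ therefore gives a law bounded by $e^{C\beta}Q$. A union bound over the patterns yields
$$\tfrac12M^{-d-1}\le(CG)^Ce^{C\beta}\,Q\bigl(|F-EF|\le C(1+\delta\sqrt n)\bigr),$$
which proves the lemma. ∎

*Proof of Proposition 1(c).* Let $s=EF$, and let $C_2$ be a large constant. If $n<e^{C_2\beta}$, apply Lemma 7 with $\delta=n^{-1/2}$. So assume $n\ge e^{C_2\beta}$. None of the other constants below depends on $C_2$.

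Put
$$a=\tfrac14\kappa e^{-2\beta},\qquad \eta^2=\frac{a\kappa^2}{2d\ell},\qquad \sigma_j^2=N_jq_j(1-q_j).$$
Then $N_j\ge ar$ implies $\sigma_j\ge\eta\sqrt n$. Lemma 7 with $\delta=\eta/(8C_1)$ gives, for large $C_2$,
$$\hat Q\bigl(|F-s|\le\eta\sqrt n/4\bigr)\ge1/L .$$

The probability that some box has fewer than $\kappa r/2$ slots carrying $u_0$ is at most $de^{-\kappa r/8}$. For large $C_2$ this is at most half of the preceding lower bound.

Now fix a word in which every box has at least $\kappa r/2$ such slots. In each box, the expected fraction of them that are isolated is at least $e^{-2\beta}$. So this fraction is at least $e^{-2\beta}/2$ with probability at least $e^{-2\beta}/2$, independently for different boxes. It follows that the event
$$\bigl\{N_j\ge ar\text{ for all }j,\quad|\Psi(\xi)-s|\le\eta\sqrt n/4\bigr\}$$
has probability at least $\rho=e^{-C\beta}$.

Let $z^2=4\log(4d/\rho)$, so that $z^2\le C\beta$. For large $C_2$ we have $\eta\sqrt n\ge z+1$. When $N_j\ge ar$, Bernstein's inequality bounds the conditional probability of $|\xi_j-N_jq_j|>z\sigma_j$ by $2e^{-z^2/4}=\rho/(2d)$. Hence, with probability at least $\rho/2$, the conditioning data satisfy $\sigma_j\ge\eta\sqrt n$ for all $j$ and admit a vector $k$ with
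$$|k_j-N_jq_j|\le z\sigma_j\ \text{ for all }j,\qquad|\Psi(k)-s|\le\eta\sqrt n/4 .$$

Starting from this $k$, repeatedly add the residual $s-\Psi(k)$, with each coordinate rounded toward zero. By (12), a residual of length $t$ is replaced by one of length at most $\sqrt d+t/2$. This is at most $3t/4$ as long as $t\ge4\sqrt d$. We thus reach a vector $k'$ with $|\Psi(k')-s|\le4\sqrt d$, after a total displacement of at most $\eta\sqrt n$. All the iterates lie in the domain of $\Psi$, because
$$(z+1)\sigma_j\le\sigma_j^2\le N_j\min\{q_j,1-q_j\}.$$

By Stirling's formula, a binomial variable with parameters $(N,q)$ equals $i$ with probability at least $(2N)^{-1/2}e^{-ND(i/N\|q)}$. Here the binary relative entropy satisfies $D(x\|q)\le(x-q)^2/(q(1-q))$. So $\xi=k'$ has conditional probability at least $(2n)^{-d/2}e^{-d(z+1)^2}$. We conclude that $\hat Q(|F-s|\le4\sqrt d)\ge n^{-d/2}/L$, and (6) transfers this bound to $Q$. ∎

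### 4.3 Curvature and Conjugate Duality

**Lemma 8.** *For every $t>0$, the functions $\Lambda(\theta)-e^{-C(1+t)}|\theta|^2$ and $e^{C(1+t)}|\theta|^2-\Lambda(\theta)$ are convex on $\{|\theta|<t\}$. In particular $\Lambda$ is differentiable. Moreover,*
$$\Lambda(\theta)\le\theta\cdot\mu_0+C|\theta|^2,\qquad\Lambda^*(\mu)\ge c|\mu-\mu_0|^2\qquad\text{for all }\theta,\mu,\tag{13}$$
*and there is $c_0>0$ such that*
$$\Lambda^*(\mu)\le C|\mu-\mu_0|^2\qquad\text{for }|\mu-\mu_0|\le c_0.\tag{14}$$

*Proof.* By Proposition 1(a), $F$ lies within $2\sqrt{Ln}$ of its mean with probability at least $3/4$. Consider the part of this ball in a central slab of half-width $w\ge1$. It is covered by $Cw(Ln)^{(d-1)/2}$ unit balls, so by (b) its probability is at most $L'w/\sqrt n$, with $L'=e^{C\beta}$. For large $n$ take $w=\sqrt n/(4L')$. The whole slab then has probability at most $1/2$, so the variance of $F$ in every direction is at least $w^2/2$.

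Thus, for large $n$, the eigenvalues of $\nabla^2K_n/n$ lie between $e^{-C(1+t)}$ and $e^{C(1+t)}$ on $\{|\theta|<t\}$. The convexity statements pass to the limit by Lemma 2.

The first inequality in (13) follows for $|\theta|\le1$. For $|\theta|>1$ it holds because $f$ is bounded. The second inequality is its conjugate. Finally, $\Lambda(\theta)-\theta\cdot\mu_0\ge c\min\{|\theta|^2,|\theta|\}$ by convexity, and this gives (14). ∎

## 5 Optimal Chernoff Bound

Write $R(s):=n\Lambda^*(s/n)$.

*Proof of Theorem 1.* By Lemma 1(a), it suffices to prove (1) and (2) for $F$ under $Q^h_{n'}$ in place of $S_n$. Write $K=K_{n'}$ and $Q_\theta=Q_{n'}^{h+\theta\cdot g}$, so that $dQ_0/dQ_\theta=e^{K(\theta)-\theta\cdot F}$.

For every $\theta$, Proposition 1(b) and Lemma 2 give
$$Q_0(|F-s|\le1)\le Cn^{-d/2}\exp\{n\Lambda(\theta)-\theta\cdot s+C|\theta|\}.$$
By the minimax theorem,
$$\sup_\theta\{\theta\cdot s-n\Lambda(\theta)-C|\theta|\}=\sup_\theta\min_{|s'-s|\le C}\{\theta\cdot s'-n\Lambda(\theta)\}=\min_{|s'-s|\le C}R(s').$$
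This proves (1).

For (2) we may assume that $R(s)<\infty$. By Lemma 2,
$$\theta\cdot s-K(\theta)\le R(s)+C(1+|\theta|).$$
So for a large constant $b$, the function $\theta\cdot s-K(\theta)-b|\theta|$ attains its maximum. At a maximizer $\theta$, whether or not it is zero,
$$|s-\nabla K(\theta)|\le b,\qquad\theta\cdot\nabla K(\theta)=\theta\cdot s-b|\theta|.$$
Since $\nabla K(\theta)$ is the mean of $F$ under $Q_\theta$, Proposition 1(c) gives
$$\begin{aligned}
Q_0(|F-s|\le b+C)&\ge n^{-d/2}\exp\{K(\theta)-\theta\cdot\nabla K(\theta)-C(1+|\theta|)\}\\
&\ge n^{-d/2}\exp\{-R(s)+b|\theta|-C'(1+|\theta|)\}.
\end{aligned}$$
Here $C'$ does not depend on $b$. Choosing $b\ge C'$ proves (2).

Integrating (2) over $s\in B$ gives the second inequality in (3).

For the first, suppose that $R(s')<\infty$. Then $|s'|\le Cn$, because $f$ is bounded. For $|\mu-\mu_0|\le c_0$, convexity and (14) give
$$R\bigl((1-1/n)s'+\mu\bigr)\le R(s')+\Lambda^*(\mu)\le R(s')+C.$$
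These points fill a ball of radius $c_0$ within distance $C$ of $s'$. Hence (1) implies $\mathbb P(|S_n-s|\le1)\le C\gamma_n(\{s\}^{+C})$. Sum this over a maximal $1$-separated subset of $B$. The enlarged balls have bounded overlap, so (3) follows. ∎

*Proof of Corollary 1.* Let $s=n\mu$, $s_0=n\mu_0$ and $\rho=R(s)$. If $\rho=\infty$, then $\gamma_n([s,\infty))=0$ and (3) gives the claim. So assume $\rho<\infty$.

By (13), $s-s_0\le C\sqrt{n\rho}$. Convexity, $R(s_0)=0$ and (13) then give
$$R(s+t)-\rho\ge c\max\{t^2/n,\ t\sqrt{\rho/n}\}\qquad(t\ge0).$$
Therefore $\gamma_n([s,\infty))\le Ce^{-\rho}/(1+\sqrt\rho)$, and (3) yields the left inequality.

If $s-s_0\ge c_0n/3$, then $\rho\ge cn$, and the right inequality follows from (2). Otherwise put $w=s-s_0+c_0\sqrt n/3$. By convexity and (14), for $0\le t\le w$,
$$R(s+t)-\rho\le\frac tw\,R(s+w)\le\frac{Ctw}{n}.$$
Thus $R\le\rho+C$ on an interval that starts at $s$ and has length $\min\{w,n/w\}\ge c\sqrt n/(1+\sqrt\rho)$. Apply the second inequality in (3) to this interval. ∎

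It remains to show that summability cannot be weakened.

*Proof of Theorem 2.* Since $\sum_k a_k=\infty$, we can choose numbers $c_k$ with $|c_k|\le a_k/2$ whose partial sums $s_k$ satisfy
$$s_k\le0,\qquad\liminf_k s_k=-\infty,\qquad\limsup_k s_k=0.$$
On $\{0,1\}^{\mathbb N}$ let $f(x)=c_k$ if $x$ begins with $0^k1$ for some $k\ge1$, and let $f(x)=0$ otherwise. Then $\operatorname{var}_kf\le a_k$, and $\Lambda$ exists because $f$ is continuous. The periodic sequences $0^\infty$ and $(0^k1)^\infty$, with $s_k<0$, show that A3 holds.

Every run of zeros that ends by time $n$ contributes some $s_k\le0$ to $S_n$. An unfinished run contributes at most $\sum_{k\le n}a_k=o(n)$. Hence $\Lambda(\theta)\le0$ for $\theta\ge0$, and $\Lambda^*(\mu)=\infty$ for $\mu>0$. The right side of (1) therefore vanishes for $s>C$.

On the other hand, if $X$ begins with $0^k1$, then $S_{k-j}=s_k-s_j$ for $j<k$. This event has positive probability, and $s_k-s_j$ can be arbitrarily large. ∎

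## 6 Hoeffding Bound

*Proof of Theorem 3.* The two convexity statements in Lemma 8 show that $\nabla\Lambda$ is locally Lipschitz. They also give the stated bounds wherever $\nabla^2\Lambda$ exists, which is almost everywhere.

By Lemma 2 and (13),
$$\log\mathbb E\,e^{\theta\cdot(S_n-n\mu_0)}\le C(1+|\theta|)+Cn|\theta|^2\le C'+C'n|\theta|^2.$$
Apply the exponential Markov inequality in each of the $2d$ signed coordinate directions, and optimize over $|\theta|$. ∎

## Appendix A: Proofs from Section 2

*Proof of Lemma 1.* We first remove the forbidden transitions. Choose $m$ with $T^m>0$, and let $M$ be a common multiple of the entries of $T^m$. For $a,b\in S$ there are $T^m(a,b)$ admissible words of length $m$ that start with $a$ and may be followed by $b$. Fix a map $w_{ab}$ from $\{1,\dots,M\}$ onto these words, with fibers of equal size.

Let $A=S\times\{1,\dots,M\}$. For $y=((a_i,z_i))_{i\ge1}\in A^{\mathbb N}$ put
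$$\Pi y=w_{a_1a_2}(z_1)\,w_{a_2a_3}(z_2)\cdots,$$
$$\tilde f(y)=f^{(m)}(\Pi y),\qquad\tilde\varphi(y)=\varphi^{(m)}(\Pi y)+\log\frac{T^m(a_1,a_2)}{M}.$$
The map $\Pi$ is onto $\Omega$, and the first $k$ letters of $y$ determine the first $(k-1)m+1$ letters of $\Pi y$. So $\tilde f$ and $\tilde\varphi$ have summable variations.

Next we pass to interactions. Extend each word $w$ to a sequence $\bar w$ by repeating a fixed letter. Put $g_0(w)=\tilde f(\bar w)$. For $k\ge1$ put $g_k(w)=\tilde f(\bar w)-\tilde f(\bar v)$, where $v$ is the first half of $w\in A^{2^k}$. Then $\max|g_k|\le\operatorname{var}_{2^{k-1}}\tilde f$, so $\|g\|<\infty$ by Cauchy's condensation test.

Since $\tilde f(y)=\sum_kg_k(y_1\cdots y_{2^k})$, we have
$$|\tilde f^{(r)}(y)-H_g(y_1\cdots y_r)|\le\|g\|\qquad\text{for all }r.$$
Construct $h$ from $\tilde\varphi$ in the same way. Part (b) now follows from A3 and the surjectivity of $\Pi$.

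For (a), a word $w\in A^{n'}$ determines an admissible word $x$ of length $(n'-1)m+1$. Each such $x$ has exactly $M\prod_{i<n'}\bigl(M/T^m(a_i,a_{i+1})\bigr)$ preimages. By A1, the weight $e^{H_h(w)}$ of each preimage is within a constant factor of
$$\mathbb P(X\text{ begins with }x)\prod_{i<n'}\frac{T^m(a_i,a_{i+1})}{M}.$$
Hence the image of $Q^h_{n'}$ is within a constant factor of the law of the first $(n'-1)m+1$ letters of $X$. Finally, whenever $X$ begins with $x$, assumption A2 gives $|S_n-F(w)|\le C$. This proves (a). ∎

*Proof of Lemma 2.* By (4),
$$|K_{r+r'}(\theta)-K_r(\theta)-K_{r'}(\theta)|\le C(1+|\theta|).$$
Fekete's lemma, applied in both directions, gives a limit $\lambda(\theta)=\lim_r K_r(\theta)/r$ with $|K_r(\theta)-r\lambda(\theta)|\le C(1+|\theta|)$. Also $|\lambda(\theta)|\le C|\theta|$, since $|F(w)|\le C|w|$.

Apply Lemma 1(a) to half-spaces orthogonal to $\theta$ and integrate. This gives $|\log\mathbb E\,e^{\theta\cdot S_n}-K_{n'}(\theta)|\le C(1+|\theta|)$. Thus $\Lambda=\lambda/m$, and both estimates follow from $|n'-n/m|\le1$. ∎
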